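\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Optimal Change Point Detection for Symmetric Positive Definite Matrices under Flat and Curved Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Kong and Sun (2019) recover the change points in a sequence of $n$ positive definite matrices under the condition $\delta^2L\gtrsim\sigma^2(d+\log n)$. Here $\delta$ is the smallest jump, $L$ the smallest spacing, $\sigma$ the subgaussian noise level and $d$ the dimension of the manifold. Their metric, the Log-Euclidean one, is flat. Under the same noise assumption, we show that $\delta^2L\gtrsim\sigma^2\{\sqrt{d\log(n/L)}+\log(n/L)\}$ suffices, both for that metric and for a family of curved metrics that includes the affine invariant one. In high dimensions such jumps are far smaller than the error with which the means can be estimated. Curvature enters only through a minimal spacing, which is at most of order $1+\log d/\log(2/B)$ when a curvature index $B$ is at most one. In this regime we prove that the signal condition is optimal up to a constant. On block diagonal cones, we also prove that the minimal spacing has the right order when $B\le1/\log d$. The procedure is a projected scan of bias-corrected Karcher means and uses neither $\delta$ nor $L$.
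\end{abstract}

\noindent{\bf Keywords}: affine invariant metric, change point, Karcher mean, minimax rate, sure coverage property.

\section{Introduction}

Time-varying dependence between brain regions is commonly summarized by a sequence of symmetric positive definite (SPD) matrices, and a basic task is to find the times at which their mean changes. Lin, Kong and Sun (2019) studied this task in a geodesic mean model with independent, heterogeneous, subgaussian errors under the Log-Euclidean metric. Their Theorem 1 concerns a local scan with bandwidth $L/2$ and threshold $\delta^2/4$. It states that, with probability tending to one, the scan finds the number of change points and locates each within $L/2$, provided that
\begin{equation}\label{eq:lks}
\delta^2L\ge16\sigma^2(d+2\sqrt d+2\log n+2\log\log n).
\end{equation}

Condition \eqref{eq:lks} asks each jump to exceed the estimation error of a segment mean. In a linear space this is more than is needed. Sample means are unbiased, so most of their error cancels in an inner product of independent contrasts, and $d$ can be replaced by roughly $\sqrt d$. On a curved manifold the argument breaks down. The sample Fr\'echet mean is biased, and the bias depends on the noise law, which may vary inside a segment. A change in the noise can then resemble a change in the mean.

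This paper shows that the square-root rate survives curvature once segments have logarithmic length, and that it can fail for shorter segments. Theorem \ref{thm:main} replaces \eqref{eq:lks} by a condition of order $\sqrt{d\log(n/L)}+\log(n/L)$ and sharpens the localization error. It holds with one universal constant for all power-affine metrics, a family joining the Log-Euclidean metric to the affine invariant one. Theorem \ref{thm:lower} shows that the new condition is optimal when the curvature index is bounded. Theorem \ref{thm:spacing} shows that a spacing requirement cannot in general be dropped from the curved case.

\subsection{Related Literature}

The scan of Lin, Kong and Sun builds on Niu and Zhang (2012). For Euclidean data, square-root dependence on the dimension is well understood; see Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) for one change point. The work closest to ours is Pilliat, Carpentier and Verzelen (2023). They obtain the rate above, with a matching lower bound, for multiple dense changes when the noise has independent coordinates of known variance, and they discuss a variant for unknown variance. Later Euclidean work includes Li, Chen, Wang and Yu (2023) and Liu and Liu (2026). Thus our rate is not new in the flat case, where we carry it over to dependent coordinates and unknown, time-varying covariances. Our main contribution is the curved case.

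For non-Euclidean data, Dubey and M\"uller (2020) give asymptotic tests for a change in the Fr\'echet mean or variance, and Wang, Borsoi and Richard (2024) monitor Karcher means online. Finite-sample bounds for barycenters (Brunel and Serres, 2025; Boukhateb, Brunel and Stromme, 2026) control the distance from the sample mean to the population mean. Inserted into a scan, such bounds require the jump to exceed the estimation error, as \eqref{eq:lks} does. Pennec (2019) computes the leading bias caused by curvature. We know of no earlier procedure that attains the Euclidean detection rate in a curved SPD geometry of growing dimension.

Several of our tools are borrowed. The bias correction is the degenerate expansion of Zhou, Li and Zhang (2021), applied to the Karcher mean as a function of its weights; see also Chang and Kuchibhotla (2026). What we add is a dimension-free subgaussian bound for it that needs only about $\log d$ observations. Its proof adapts the dyadic conditioning of Bousquet, Klochkov and Zhivotovskiy (2020). Projection onto an estimated direction follows Wang and Samworth (2018), and choosing the fewest change points compatible with a multiscale test follows Frick, Munk and Sieling (2014). Theorem \ref{thm:spacing} is in the spirit of the moment matching bounds of Cai and Low (2011).

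\section{Geometric Interpretation}

Let $\cS$ be the space of real symmetric block diagonal matrices with $k$ blocks of size $m\times m$. It has dimension $d=km(m+1)/2$ and inner product $\ip{A}{A'}=\mathrm{tr}(AA')$. Let $\cP$ be the cone of its positive definite elements. The full SPD manifold is the case $k=1$. We write $\fro{\cdot}$ and $\|\cdot\|$ for the Frobenius and spectral norms. For a linear map on $(\cS,\fro\cdot)$, we write $\hs\cdot$ and $\|\cdot\|$ for the Hilbert--Schmidt and operator norms.

The power-affine metric with parameter $\kappa>0$ (Thanwerdas and Pennec, 2019) has geodesic distance
\[
g(A,A')=\kappa^{-1}\fro{\log(A^{-\kappa/2}A'^{\kappa}A^{-\kappa/2})}.
\]
The value $\kappa=1$ gives the affine invariant metric. The limit $\kappa\to0$ is the Log-Euclidean distance $\fro{\log A-\log A'}$, which we label $\kappa=0$. For $\kappa>0$ and $m\ge2$ the curvature is nonpositive and not identically zero.

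Given $A_1,\ldots,A_h\in\cP$ and positive weights $w$ summing to one, the Karcher mean $M(w)$ is the weighted Fr\'echet mean for $\kappa=1$. It is the unique solution in $\cP$ of
\begin{equation}\label{eq:karcher}
\textstyle\sum_iw_i\log(M^{-1/2}A_iM^{-1/2})=0.
\end{equation}
It is equivariant under congruence (Bhatia, 2007, Chapter 6), and it is smooth in $w$ by the implicit function theorem.

\section{Methodology}

\subsection{A Heterogeneous Geodesic Mean Model}

Call a random element $\xi\in\cS$ \emph{$s$-subgaussian} if $\E\exp\ip a\xi\le\exp(s^2\fro a^2/2)$ for all $a\in\cS$. We observe $Y_1,\ldots,Y_n\in\cP$, $n\ge2$, where
\begin{equation}\label{eq:model}
\log Y_i=\log\mu_i+\varepsilon_i\quad(\kappa=0),\qquad
Y_i^\kappa=\mu_i^{\kappa/2}\exp(\kappa\varepsilon_i)\mu_i^{\kappa/2}\quad(\kappa>0).
\end{equation}
The $\varepsilon_i$ are independent and $\sigma$-subgaussian, and their laws are otherwise arbitrary. In both cases $Y_i$ is the Riemannian exponential at $\mu_i$ of a centered tangent vector, written in an orthonormal frame. Hence $\mu_i$ is the Fr\'echet mean of $Y_i$. For $\kappa=0$ and $k=1$, this is the model and noise assumption of Lin, Kong and Sun, with our $\varepsilon_i$ in place of their $\log'_{\mu_i}\varepsilon_i$.

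Let $\tau_1<\cdots<\tau_J$ be the indices $\tau$ with $\mu_\tau\ne\mu_{\tau+1}$, and set $\tau_0=0$ and $\tau_{J+1}=n$. Put
\[
\delta_j=g(\mu_{\tau_j},\mu_{\tau_j+1}),\qquad L_j=\min(\tau_j-\tau_{j-1},\ \tau_{j+1}-\tau_j).
\]
Fix an error probability $\alpha\in(0,1/2]$ and define
\[
\ell(h)=\log\frac{n}{h\alpha},\qquad\lambda=\log\frac{nd}{\alpha},\qquad B=\kappa\sigma\sqrt{m+\lambda}.
\]
We call $B$ the \emph{curvature index}. Up to a constant, it bounds every $\|\kappa\varepsilon_i\|$ with high probability. For example, take $\kappa=1$ and let the blocks be independent sample covariance matrices of $N\ge16m$ centered Gaussian vectors. The proof of Theorem \ref{thm:lower} shows that these follow \eqref{eq:model} with $\sigma^2=32/N$, outside an event of probability $2nke^{-N/32}$. Then $B\le1$ as soon as $N\ge32(m+\lambda)$.

\subsection{A Bias-Corrected Karcher Mean}

Let $\kappa>0$ and let $W$ be a window of $h\ge8$ consecutive indices, with $h$ a power of two. Let $M(w)$ be the Karcher mean of $(Y_i^\kappa)_{i\in W}$, let $\bar w$ be the uniform weights, and let $e_i$ put all weight on $i$. The usual estimator is $\bar M_W=M(\bar w)$. We use instead
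\begin{equation}\label{eq:Mhat}
\hat M_W=\sum_{r=0}^K\frac1{r!}\avg_{i_1,\ldots,i_r}D^rM(\bar w)[e_{i_1}-\bar w,\ldots,e_{i_r}-\bar w],\qquad K=\min\{h/4,\lceil\log_2(dh^2)\rceil\}.
\end{equation}
Throughout, $\avg$ is the average over ordered tuples of \emph{distinct} indices. Let $\hat N_W$ be the same statistic computed from $(Y_i^{-\kappa})_{i\in W}$. For $\kappa=0$ we need only the average $\bar X_W$ of $(\log Y_i)_{i\in W}$.

\subsection{A Projected Local Scan Procedure}

The smallest bandwidth is $h_0=1$ if $\kappa=0$. If $\kappa>0$, then $h_0$ is the least power of two not below
\begin{equation}\label{eq:h0}
C_0\Big\{1+\frac{\log d}{\log(2/B)}\Big\}\quad\text{if }B\le1,\qquad C_0B^4\log^2(2B)\,\lambda\quad\text{if }B>1.
\end{equation}
Take powers of two $h'\ge h\ge h_0$ and a multiple $x$ of $h$. The inner windows are $W_1=(x-h,x]$ and $W_2=[x+h,x+2h)$. The outer window $W_1'$ consists of the $h'$ indices just before $W_1$, and $W_2'$ of the $h'$ indices just after $W_2$. We use all triples $(x,h,h')$ whose four windows lie in $\{1,\ldots,n\}$. With $0/0=0$, the scan statistic is
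\begin{align*}
G(x,h,h')&=\frac{\ip{\bar X_{W_1}-\bar X_{W_2}}{V}}{\fro V},&V&=\bar X_{W_1'}-\bar X_{W_2'}&&(\kappa=0),\\
G(x,h,h')&=\frac{\ip{\hat M_{W_1}-\hat M_{W_2}}{V}}{\kappa\fro{\bar M_{W_1}^{1/2}V\bar M_{W_1}^{1/2}}},&V&=\hat N_{W_2'}-\hat N_{W_1'}&&(\kappa>0).
\end{align*}
The outer windows propose a direction, and the inner windows test it. We pair means with inverse means because $\ip{P-Q}{Q^{-1}-P^{-1}}$ is affine invariant and dominates the squared affine invariant distance between $P$ and $Q$.

We flag the interval $\{x-h+1,\ldots,x+2h-2\}$ whenever
\[
G(x,h,h')>C_1\sigma\sqrt{\ell(h)/h}.
\]
The estimate $\{\hat\tau_1<\cdots<\hat\tau_{\hat J}\}$ is a smallest set that meets every flagged interval. It is found by repeatedly selecting the leftmost right endpoint among the flagged intervals not yet met.

\section{Nonasymptotic Theory}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. They do not depend on the numbered constants, provided $C_0$ is large enough. All proofs are in the appendix. We first show that the corrected mean behaves like a Euclidean sample mean.

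\begin{proposition}\label{prop}
Let $\kappa>0$. Suppose that $\mu_i=\mu$ on a window $W$ whose length $h\ge h_0$ is a power of two. There is a $C\sigma h^{-1/2}$-subgaussian $Z_W\in\cS$ such that, with probability at least $1-e^{-8\lambda}$,
\[
\fro{\kappa^{-1}(\mu^{-\kappa/2}\hat M_W\mu^{-\kappa/2}-I)-Z_W}\le C\sigma\sqrt{\ell(h)/h},\qquad
\|\mu^{-\kappa/2}\bar M_W\mu^{-\kappa/2}-I\|\le1/16.
\]
The variable $Z_W$ depends only on $(\varepsilon_i)_{i\in W}$ and on independent auxiliary randomness.
\end{proposition}

The remainder does not involve $d$, although $\fro{Z_W}$ can be of order $\sigma\sqrt{d/h}$. This allows the following replacement for \eqref{eq:lks}.

\begin{assumption}\label{ass}
For each $j\le J$, we have $L_j\ge4h_0-2$ and $\delta_j^2L_j\ge C_2\sigma^2\{\sqrt{d\,\ell(L_j)}+\ell(L_j)\}$.
\end{assumption}

\begin{theorem}\label{thm:main}
There are universal constants $C_0,\ldots,C_3$ such that the following holds for every $\kappa\ge0$. Under Assumption \ref{ass}, with probability at least $1-\alpha$, we have $\hat J=J$ and, for all $j\le J$,
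\[
|\hat\tau_j-\tau_j|<\frac{L_j}2,\qquad
|\hat\tau_j-\tau_j|\le2(h_0-1)+C_3\Big(\frac{\sigma^2}{\delta_j^2}+\frac{\sigma^4d}{\delta_j^4L_j}\Big)\log\frac n\alpha.
\]
\end{theorem}

\begin{remark}
Take $\kappa=0$, $k=1$ and $\alpha=1/\log n$. The spacing condition is then $L_j\ge2$, which a scan of bandwidth $L/2$ also needs. Up to the numerical constant, \eqref{eq:lks} implies the signal condition, and it is stronger by an unbounded factor when $d\gg\log n$. Under \eqref{eq:lks}, our localization bound is $O(\sigma^2\delta_j^{-2}\log n)$, whatever the values of $d$ and $L$. The procedure needs only an upper bound on $\sigma$. If $\delta$ and $L$ are known instead, one may use the largest $\sigma$ for which they guarantee Assumption \ref{ass}.
\end{remark}

We turn to optimality. Let $\mathcal R(\delta,L)=\inf\sup\Pr(\hat J\ne J)$. The infimum is over all estimators. The supremum is over all instances of \eqref{eq:model} whose jumps are at least $\delta$ and whose segments have length at least the integer $L$.

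\begin{theorem}\label{thm:lower}
Let $\kappa\ge0$ and $n\ge2L$. Then $\mathcal R(\delta,L)\ge1/3$ whenever
\[
\delta^2L\le c(1+B)^{-2}\sigma^2\{\sqrt{d\log(n/L)}+\log(n/L)\}.
\]
\end{theorem}

For bounded $B$ and fixed $\alpha$, this matches Assumption \ref{ass}. The next theorem concerns short segments. In the flat case $L=2$ already gives the square-root rate, so the obstruction it describes is due to curvature.

\begin{theorem}\label{thm:spacing}
Let $0<\kappa\sigma\le1$, $m\ge2L+4$ and $n\ge3L$, and put $\Theta=\{2L/(\kappa\sigma)\}^{CL}$. If $k\ge\Theta$ and $\delta^2\le\sigma^2k/\Theta$, then $\mathcal R(\delta,L)\ge1/3$.
\end{theorem}

\begin{remark}\label{rem:phase}
Let $k\to\infty$ with $m=\lceil\log k\rceil$, $2m\le n\le k$, $\alpha$ fixed and $0<B\le1$. By Theorem \ref{thm:main}, $\delta^2L\ge C\sigma^2\sqrt{d\log d}$ suffices once $L$ exceeds a constant multiple of $1+\log d/\log(2/B)$. If instead
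\[
L\le\frac{c\log d}{\log(1/B)+\log\log d},
\]
then eventually $\Theta\le d^{0.05}$ and $k\ge d^{0.95}$. By Theorem \ref{thm:spacing}, even $\delta^2=\sigma^2d^{0.9}$ is then insufficient. Thus \eqref{eq:h0} has the right order when $B\le1/\log d$, and it is within a factor $\log\log d$ of the right order for all $B\le1$.
\end{remark}

\section{Discussion}

Under every power-affine metric, changes of the Fr\'echet mean can be recovered at the Euclidean detection rate, and curvature affects only how long the segments must be. Several questions remain open. Theorem \ref{thm:spacing} needs many blocks, and we do not know whether a growing spacing is necessary on the full cone $k=1$. For $B\to\infty$ we claim optimality of neither \eqref{eq:h0} nor the signal condition.

Our results are statistical. We have not optimized the constants or run numerical experiments. Exact evaluation of \eqref{eq:Mhat} involves about $h^K$ terms, so a practical version would have to subsample the averages. Temporal dependence, which overlapping covariance windows create, is also not covered.

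\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{AY} Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81.
\bibitem{Bh} Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.
\bibitem{BBS} Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.
\bibitem{BKZ} Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{COLT}.
\bibitem{BS} Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.
\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem{CK} Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
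\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I.
\bibitem{DM} Dubey, P. and M\"uller, H.-G. (2020). Fr\'echet change-point detection. \emph{Ann. Statist.} 48.
\bibitem{EH} Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47.
\bibitem{FMS} Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76.
\bibitem{HN} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.
\bibitem{LCWY} Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
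\bibitem{LP} Lim, Y. and P\'alfia, M. (2012). Matrix power means and the Karcher mean. \emph{J. Funct. Anal.} 262.
\bibitem{LKS} Lin, Z., Kong, D. and Sun, Q. (2019). Modeling symmetric positive definite matrices with an application to functional brain connectivity. arXiv:1907.03385.
\bibitem{LL} Liu, B. and Liu, Y. (2026). A general U-statistic framework for high-dimensional multiple change-point analysis. arXiv:2607.11256.
\bibitem{LGS} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49.
\bibitem{NZ} Niu, Y. S. and Zhang, H. (2012). The screening and ranking algorithm to detect DNA copy number variations. \emph{Ann. Appl. Stat.} 6.
\bibitem{Pe} Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418.
\bibitem{PCV} Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17.
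\bibitem{TP} Thanwerdas, Y. and Pennec, X. (2019). Is affine-invariance well defined on SPD matrices? A principled continuum of metrics. \emph{Geometric Science of Information}.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem{WS} Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Stat. Soc. B} 80.
\bibitem{WBR} Wang, X., Borsoi, R. A. and Richard, C. (2024). Non-parametric online change point detection on Riemannian manifolds. \emph{ICML}.
\bibitem{ZLZ} Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
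\renewcommand{\thelemma}{S.\arabic{lemma}}

\bigskip
\noindent{\bf\LARGE Appendix}

\section{Preliminary}

Replacing $(Y_i,\mu_i,\sigma,\delta_j)$ by $(Y_i^\kappa,\mu_i^\kappa,\kappa\sigma,\kappa\delta_j)$ reduces every statement with $\kappa>0$ to $\kappa=1$. We therefore assume $\kappa\in\{0,1\}$.

\subsection{Subgaussian Variables}

Subgaussian parameters add under arbitrary sums, by H\"older's inequality, and their squares add under independent sums. If $\xi\in\cS$ is $s$-subgaussian and $A$ is a linear map, then $A\xi$ is $s\|A\|$-subgaussian, and
\begin{gather}
\Pr\{|\ip a\xi|>s\fro a\sqrt{2t}\}\le2e^{-t},\qquad
\Pr\{\fro{A\xi}>s(\hs A+\|A\|\sqrt{2t})\}\le e^{-t},\label{eq:tails}\\
\Pr\{\|\xi\|>2s\sqrt{2t}\}\le2k\,9^me^{-t}.\label{eq:net}
\end{gather}
The second bound in \eqref{eq:tails} follows from Theorem 1 of Hsu, Kakade and Zhang (2012). For \eqref{eq:net}, apply the first bound to $a=uu^\top$, with $u$ in a $1/4$-net of the unit sphere of each block.

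We also use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, after dilation). A sum of $q$ martingale differences of size $d\times d$, each of norm at most $\gamma$, has norm above $\gamma\sqrt{8qt}$ with probability at most $2de^{-t}$.

\subsection{The Bias Correction}

Let $F$ be holomorphic on a convex open subset $\mathcal O$ of a complex Banach space, with values in a finite-dimensional normed space and $\|F\|\le\Lambda$. For a list $v=(v_1,\ldots,v_q)$ with mean $\bar v$, put
\[
U(y;v)=\sum_{r=0}^K\frac1{r!}\avg D^rF(y)[v_{i_1}-y,\ldots,v_{i_r}-y],\qquad\cU_KF(v)=U(\bar v;v).
\]
Write $v_{-j}$ for $v$ without its $j$th entry, and $D_uF$ for the derivative in direction $u$. The next lemma says that $\cU_KF$ is almost affine in each entry. Scalar versions of its key inequality \eqref{eq:mac} are known; see Han and Niles-Weed (2024).

\begin{lemma}\label{lem:U}
Let $v$ and $v'$ have entries of norm at most $\Delta/2$ and differ only in entry $j$, with $u=v_j'-v_j$. Suppose that $\mathcal O$ contains the open balls of radius $R$ about the means of $v$, $v'$ and $v_{-j}$. Suppose also that $1\le K\le(q-1)/2$ and $4e(\Delta/R)\sqrt{K/(q-1)}\le\vartheta\le1/2$. Then
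\begin{enumerate}
\item[(i)] $\|\cU_KF(v)\|\le2\Lambda$;
\item[(ii)] $\|\cU_KF(v')-\cU_KF(v)-q^{-1}\cU_{K-1}(D_uF)(v_{-j})\|\le CK\vartheta^K\Lambda\Delta/(qR)$;
\item[(iii)] $\|\cU_KF(v')-\cU_KF(v)\|\le C\Lambda\Delta/(qR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a symmetric $r$-linear map with $1\le r\le q/2$. We claim that if $\|u_i\|\le\Delta$ for $i\le q$ and $\|\sum_iu_i\|\le\Delta$, then
\begin{equation}\label{eq:mac}
\|\avg T[u_{i_1},\ldots,u_{i_r}]\|\le\|T\|(4\Delta\sqrt{r/q})^r.
\end{equation}
Take $\Delta=1$. For commuting indeterminates $x_1,\ldots,x_q$ with power sums $p_l$,
\[
\textstyle\prod_i(1+zx_i)=\exp\{\sum_{l\ge1}(-1)^{l-1}p_lz^l/l\}.
\]
Apply the linear map $x_{i_1}\cdots x_{i_r}\mapsto T[u_{i_1},\ldots,u_{i_r}]$ to the coefficient of $z^r$. In a product of power sums, each $p_1$ contributes a factor at most $1$ to the norm, and each other $p_l$ a factor at most $q$. Hence, for $0<z\le1/2$,
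\[
\binom qr\|\avg T[u_{i_1},\ldots,u_{i_r}]\|\le\|T\|z^{-r}\exp\Big(z+q\sum_{l\ge2}\frac{z^l}l\Big)\le\|T\|z^{-r}e^{z+qz^2}.
\]
Now take $z=\sqrt{r/(2q)}$ and use $\binom qr\ge(q/r)^r$ to get \eqref{eq:mac}.

If $\mathcal O$ contains the ball of radius $R$ about $y$, Cauchy's formula on a polydisc with radii $R/r$ gives $\|D^rF(y)\|/r!\le\Lambda(e/R)^r$. With \eqref{eq:mac}, the $r$th term of $\cU_KF(v)$ has norm at most $\Lambda\vartheta^r$. This proves (i). In the same way,
\begin{equation}\label{eq:first}
\textstyle\|\cU_{K-1}(D_uF)(v_{-j})\|\le(e\Lambda\Delta/R)\sum_{r\ge0}(r+1)\vartheta^r\le4e\Lambda\Delta/R.
\end{equation}

Let $y_0$ be the mean of $v_{-j}$. A fraction $r/q$ of the $r$-tuples contain $j$, so
\[
U(y_0;v')-U(y_0;v)=q^{-1}\cU_{K-1}(D_uF)(v_{-j}).
\]
The derivative of $U(y;v)$ with respect to $y$ in direction $a$ telescopes to
\[
\frac1{K!}\avg D^{K+1}F(y)[a,v_{i_1}-y,\ldots,v_{i_K}-y].
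\]
The segment from $y_0$ to $\bar v$ has length at most $\Delta/q$, and \eqref{eq:mac} applies to $u_i=v_i-y$ along it. Therefore
\[
\|U(\bar v;v)-U(y_0;v)\|\le(K+1)e\Lambda\Delta\vartheta^K/(qR).
\]
The same holds for $v'$, which proves (ii). Part (iii) follows from (ii) and \eqref{eq:first}.
\end{proof}

\subsection{The Karcher Equation on a Complex Domain}

Let $\cS_{\mathbb C}$ be the complexification of $\cS$. For a linear map on $\cS_{\mathbb C}$, let $\tn\cdot$ be the larger of the two operator norms induced by $\|\cdot\|$ and by $\fro\cdot$. Let $\mathcal X$ be the Banach space of holomorphic maps $f:\{X\in\cS_{\mathbb C}:\|X\|<1/4\}\to\cS_{\mathbb C}$ with finite norm
\[
\|f\|_{\mathcal X}=\|f(0)\|+\sup_X\tn{Df(X)}.
\]
Matrices are identified with constant maps. For $\varepsilon\in\cS$ and real $X$, put
\[
f_\varepsilon(X)=X+\log(e^{-X/2}e^\varepsilon e^{-X/2}).
\]
By \eqref{eq:karcher}, $e^X$ is the weighted Karcher mean of the matrices $e^{\varepsilon_i}$ exactly when $X$ is a fixed point of $\sum_iw_if_{\varepsilon_i}$.

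\begin{lemma}\label{lem:K}
Let $b>0$, $\Delta=Cb$ and $R=1/\{256(1+\Delta)\}$. If $\|\varepsilon\|\le b$, then $f_\varepsilon$ extends to an element of $\mathcal X$ of norm at most $\Delta/2$. Let $\mathcal C$ be the convex hull of $\{f_\varepsilon-\varepsilon:\|\varepsilon\|\le b\}$, and let $\mathcal O$ be its open $4R$-neighborhood. Every $f\in\mathcal O$ has a unique fixed point $X(f)$ with $\|X(f)\|\le8R$, and it is real if $f$ maps real matrices to real matrices.

The map $F(f)=e^{X(f)}-I$ is holomorphic on $\mathcal O$, vanishes on $\mathcal C$ and satisfies $\|F\|\le16R$. The restriction $\Psi(f)$ of $DF(f)$ to constant maps satisfies $\tn{\Psi(f)}\le3$.
\end{lemma}

\begin{proof}
Put $Y=e^\varepsilon$ and $P=e^X$. The formula $\log A=\int_0^\infty\{(1+t)^{-1}I-(A+tI)^{-1}\}dt$ gives
\[
f_\varepsilon(X)=e^{X/2}\int_0^\infty\{(I+tP)^{-1}-(Y+tP)^{-1}\}\,dt\;e^{X/2}.
\]
For complex $X$ with $\|X\|<1/4$, the Hermitian part of $P$ is at least $I/2$. So both inverses have norm at most $a_t=(e^{-b}+t/2)^{-1}$. The integrand also equals $(I+tP)^{-1}(Y-I)(Y+tP)^{-1}$, so its norm is at most $\min\{2a_t,(e^b-1)a_t^2\}$. This integrates to at most $Cb$: use the second bound if $b\le1$, and split at $t=e^b$ otherwise.

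Differentiating $(Y+tP)^{-1}$ multiplies it by $-t(Y+tP)^{-1}\dot P$, and likewise with $I$ in place of $Y$. Since $ta_t\le2$, the same estimate bounds $\tn{Df_\varepsilon(X)}$ by $Cb$. This proves the first claim.

Next let $f^\circ\in\mathcal C$ and $H=\mathrm{Id}-Df^\circ(0)$. We show that $\tn{H^{-1}}\le1$. For the spectral norm this is an infinitesimal counterpart of the known contractivity of Karcher means in the Thompson metric; see Lim and P\'alfia (2012). In an eigenbasis of $\varepsilon$, the map $\mathrm{Id}-Df_\varepsilon(0)$ multiplies an entry with eigenvalue gap $t$ by
\[
\frac t2\coth\frac t2=1+2\sum_{r\ge1}\Big\{1-\frac1{1+t^2/(2\pi r)^2}\Big\}.
\]
The last fraction is the characteristic function of a Laplace variable $\zeta_r$. Multiplication by it is therefore the map $X\mapsto\E(e^{\mathrm i\zeta_r\varepsilon}Xe^{-\mathrm i\zeta_r\varepsilon})$, a contraction in both norms. Hence $H$ is a limit of maps $(1+2N)\mathrm{Id}-2N\Pi_N$ with $\tn{\Pi_N}\le1$. No such map decreases either norm, so $\tn{H^{-1}}\le1$.

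Now let $\|f-f^\circ\|_{\mathcal X}<4R$ and $\Phi(X)=H^{-1}\{f(X)-Df^\circ(0)X\}$. The maps $\Phi$ and $f$ have the same fixed points. The Schwarz lemma gives $\tn{Df^\circ(X)-Df^\circ(0)}\le4\Delta\|X\|$. On $\|X\|\le8R$ we thus have $\tn{D\Phi}\le32\Delta R+4R\le1/2$, and also $\|\Phi(0)\|<4R$. So $\Phi$ has a unique fixed point in this ball, and it lies in the interior. It is the limit of the iterates of $0$, which are real when $f$ is real.

Since $\mathrm{Id}-Df(X)=H\{\mathrm{Id}-D\Phi(X)\}$, the inverse of this map has $\tn\cdot\le2$. The implicit function theorem shows that $X(f)$ is holomorphic and that
\[
\Psi(f)=D\exp(X(f))\circ\{\mathrm{Id}-Df(X(f))\}^{-1}.
\]
The bounds on $F$ and $\Psi$ follow from $\|X(f)\|\le8R\le1/32$. Finally, $f^\circ(0)=0$ gives $F(f^\circ)=0$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop}]
By equivariance, take $\mu=I$ and $W=\{1,\ldots,h\}$.

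\emph{Step 1: bounded noise.} By \eqref{eq:net}, we can choose $b=CB\ge\sigma\sqrt{20\lambda}$ so that every $\sigma$-subgaussian element has spectral norm above $b$ with probability at most $e^{-10\lambda}$. Let $\Omega_i$ be the union of $\{\|\varepsilon_i\|>b\}$ and an independent auxiliary event of probability $e^{-10\lambda}$. On $\Omega_i$, replace $\varepsilon_i$ by $\E(\varepsilon_i\mid\Omega_i)$.

The new variable is a conditional expectation of the old one, so it is $\sigma$-subgaussian. Jensen's inequality gives $\exp\ip a{\E(\varepsilon_i\mid\Omega_i)}\le e^{10\lambda+\sigma^2\fro a^2/2}$ for all $a$. Hence $\fro{\E(\varepsilon_i\mid\Omega_i)}\le\sigma\sqrt{20\lambda}$. At a cost of $2he^{-10\lambda}$ in probability, we may thus assume that $\|\varepsilon_i\|\le b$ always.

\emph{Step 2: parameters.} Take $\Delta,R,F,\Psi$ from Lemma \ref{lem:K}. Put $\beta=\Delta/R\le CB(1+B)$ and $\vartheta=16\beta\sqrt{K/h}$. We claim that, for large $C_0$,
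\begin{equation}\label{eq:theta}
\vartheta\le1/2,\qquad\vartheta^K\le1/(dh^2).
\end{equation}
When $K=\lceil\log_2(dh^2)\rceil$, the first inequality implies the second. If $B$ is below a small universal constant, then $\vartheta\le(B/2)^{1/2}\le1/2$. If in addition $K=h/4$, then $\vartheta^K\le(B/2)^{h/16}2^{-h/16}\le d^{-1}h^{-2}$ by \eqref{eq:h0}. For all other $B$, \eqref{eq:h0} and $h\le n$ make $(1+\beta^2)\lceil\log_2(dh^2)\rceil/h$ arbitrarily small as $C_0$ grows. Then $K=\lceil\log_2(dh^2)\rceil$ and $\vartheta\le1/2$. This proves \eqref{eq:theta}.

Let $S_j=\sum_{i\le j}\varepsilon_i$. Since $b\le\Delta\le R\sqrt h/32$, the event $\mathcal E=\{\max_j\|S_j\|\le hR/2\}$ has probability at least $1-he^{-10\lambda}$.

\emph{Step 3: inserting the errors one at a time.} For $0\le j\le h$, let $v^{(j)}$ have entries $f_{\varepsilon_i}$ for $i\le j$ and $f_{\varepsilon_i}-\varepsilon_i$ for $i>j$. On $\mathcal E$, the means of $v^{(j)}$ and $v^{(j)}_{-j}$ lie within $R$ of $\mathcal C$. Also $M(w)=I+F(\sum_iw_if_{\varepsilon_i})$ near $\bar w$. Hence $\|\bar M_W-I\|\le16R\le1/16$ and $\hat M_W-I=\cU_KF(v^{(h)})$. Because $F$ vanishes on $\mathcal C$, we have $\cU_KF(v^{(0)})=0$.

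With $\chi(y)=\min\{1,(2-2y)_+\}$, define the real linear maps
\[
A_j=\chi\{\|S_{j-1}\|/(hR)\}\ \cU_{K-1}\Psi(v^{(j)}_{-j}),
\]
with $A_j=0$ when the cutoff vanishes. The map $A_j$ does not depend on $\varepsilon_j$. The lists $v^{(j)}$ and $v^{(j-1)}$ differ by the constant $\varepsilon_j$ in entry $j$. Apply Lemma \ref{lem:U}(ii) in the Frobenius norm, with $\Lambda=16R\sqrt d$, and sum over $j$. On $\mathcal E$ this gives
\begin{equation}\label{eq:rem}
\Big\|\hat M_W-I-\frac1h\sum_jA_j\varepsilon_j\Big\|_{\mathrm F}\le C\sqrt d\,BK\vartheta^K\le C\sigma\sqrt{\ell(h)/h}.
\end{equation}
The last step uses \eqref{eq:theta}, $K\le h$ and $m+\lambda\le Cdh\,\ell(h)$.

Consider two configurations that differ in one $\varepsilon_i$, $i\ne j$, at least one of which has a nonzero cutoff. The three means required by Lemma \ref{lem:U} lie within $(hR+2b)/(h-2)\le3R$ of $\mathcal C$, and the cutoffs differ by at most $4b/(hR)$. Apply parts (i) and (iii) of that lemma to $\Psi$. They show that $\|A_j\|\le6$ always, and that changing one $\varepsilon_i$ changes $A_j$ by at most $\gamma=C\beta/h$.

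\emph{Step 4: subgaussianity.} For $0\le l\le\log_2h$, partition $W$ into consecutive cells of length $2^l$. Let $A_j^l$ be the conditional expectation of $A_j$ given the errors outside the level-$l$ cell of $j$. Then $A_j^0=A_j$ and $A_j^{\log_2h}=\E A_j$. The difference $A_j^l-A_j^{l+1}$ is a sum of $2^l$ martingale differences of norm at most $\gamma$. By the matrix Azuma inequality, its norm exceeds
\[
x_l=\gamma\min\{2^l,\ C(2^l\lambda)^{1/2}\}
\]
with probability at most $e^{-10\lambda}$. Let $\Gamma_j^l$ equal this difference when its norm is at most $x_l$, and zero otherwise. Set
\[
Z_W=\frac1h\sum_j(\E A_j)\varepsilon_j+\sum_{l<\log_2h}\frac1h\sum_j\Gamma_j^l\varepsilon_j.
\]
Then $Z_W=h^{-1}\sum_jA_j\varepsilon_j$ outside an event of probability $h^2e^{-10\lambda}$. All exceptional events together have probability at most $4n^2e^{-10\lambda}\le e^{-8\lambda}$. In view of \eqref{eq:rem}, it remains to bound the subgaussian parameter of $Z_W$.

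The first sum is $6\sigma h^{-1/2}$-subgaussian. For $j$ in a given level-$l$ cell, the maps $\Gamma_j^l$ depend only on errors outside that cell. The sum of $\Gamma_j^l\varepsilon_j$ over the cell is therefore $\sigma2^{l/2}x_l$-subgaussian. Adding parameters over the $h2^{-l}$ cells and over $l$, the second sum has parameter at most
\[
\sigma\sum_l2^{-l/2}x_l\le\frac{C\sigma\beta}h\min\{\sqrt h,\ \sqrt\lambda\log(2+h/\lambda)\}.
\]
If $B\le1$, the first entry of the minimum gives $C\sigma h^{-1/2}$. If $B>1$, the second entry gives the same, because $\beta\le CB^2$, $h/\lambda\ge B^4\log^2(2B)$, and $y^{-1/2}\log(2+y)$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a triple $(x,h,h')$ and write $\ell=\ell(h)$, $s=\sigma/\sqrt h$ and $s'=\sigma/\sqrt{h'}$. Let $\kappa=1$. For a window $W$ of the triple with constant mean $\mu$, its normalized error is $\mu^{-1/2}\hat M_W\mu^{-1/2}-I$ if $W$ is inner, and $\mu^{1/2}\hat N_W\mu^{1/2}-I$ if $W$ is outer. Denote these errors by $E_1,E_2,E_1',E_2'$. For $\kappa=0$, use the averages of the $\varepsilon_i$ instead.

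Proposition \ref{prop} also covers $\hat N_W$, since $Y_i^{-1}$ follows \eqref{eq:model} with mean $\mu_i^{-1}$ and error $-\varepsilon_i$. Let $E$ be the error of $W$, let $a$ depend only on data outside $W$, and let $A$ be a fixed linear map. By the proposition and \eqref{eq:tails} with $t=10\ell$, each of the bounds
\begin{equation}\label{eq:use}
|\ip aE|\le C\sigma\fro a\sqrt{\ell/|W|},\qquad\fro{AE}\le C\sigma(\hs A+\|A\|\sqrt\ell)/\sqrt{|W|}
\end{equation}
fails with probability at most $e^{-3\ell}/20$. So does the bound on $\bar M_{W_1}$ in the proposition. When that bound holds and $W_1$ has mean $P$, the denominator of $G$ is within a factor $2$ of $\fro{V_P}$, where $V_P=P^{1/2}VP^{1/2}$. For $\kappa=0$, read $V_P=V$.

We use fewer than twenty such bounds per triple, and there are at most $(n/h)^2$ triples with a given $h$. The total failure probability is at most $\sum_h\alpha^3h/n\le\alpha$. From now on, all the bounds we use hold.

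\emph{Intervals without a change point.} Both inner windows have the same mean $P$. The numerator of $G$ is then $\ip{E_1-E_2}{V_P}\le Cs\sqrt\ell\,\fro{V_P}$, whatever the outer windows contain. We fix $C_1$ so large that the interval is not flagged. Thus every flagged interval contains a change point, and $\hat J\le J$.

\emph{Intervals around a change point.} Fix $j$, and let $h'$ be the largest power of two with $4h'-2\le L_j$. Then $h'\ge h_0$ and $h'>L_j/8$. Take a power of two $h\in[h_0,h']$ and $x=h\lfloor\tau_j/h\rfloor$. Since $2h+h'-1\le L_j$, the two left windows have mean $P=\mu_{\tau_j}$ and the two right windows have mean $Q=\mu_{\tau_j+1}$. Every point of the associated interval is within $2h-2<L_j/2$ of $\tau_j$.

Let $\kappa=1$, let $T=P^{1/2}Q^{-1/2}$, and let $t_a$ be the eigenvalues of $TT^\top$. Put
\[
\cD=\ip{P-Q}{Q^{-1}-P^{-1}}=\sum_a(t_a+t_a^{-1}-2)\ge\sum_a\log^2t_a=\delta_j^2.
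\]
Then $t_a^{\pm1}\le2+\cD$ and $\sum_a(t_a^{\pm1}-1)^2\le\cD(2+\cD)$. The map $E\mapsto TET^\top$ has operator norm at most $2+\cD$. If $\cD_r$ is the contribution of block $r$ to $\cD$, its Hilbert--Schmidt norm is at most $\{\sum_r(2m+\cD_r)^2\}^{1/2}\le3\sqrt d+\cD$. The same bounds hold for $T^{-1}$. We have the identities
\begin{align*}
V_P&=(TT^\top-I)+TE_2'T^\top-E_1',\\
V_Q&=(I-T^{-1}T^{-\top})+E_2'-T^{-1}E_1'T^{-\top},\\
\ip{\hat M_{W_1}-\hat M_{W_2}}V&=\cD+\ip{E_2'}{T^\top T-I}+\ip{E_1'}{T^{-\top}T^{-1}-I}+\ip{E_1}{V_P}-\ip{E_2}{V_Q}.
\end{align*}
Also $s'^2\ell\le s^2\ell\le B^2/h_0\le C/C_0$. Put $\omega=\sqrt{\cD}+\cD+s'\sqrt{d+\ell}$. By \eqref{eq:use}, $\fro{V_P}+\fro{V_Q}\le C\omega$, and the numerator of $G$ is at least $\cD-Cs\sqrt\ell\,\omega$. The interval is therefore flagged if
\[
\cD>C(1+C_1)s\sqrt\ell\,\omega.
\]
Fix $C_0$ so large that $C(1+C_1)s\sqrt\ell\le1/2$, which absorbs the term $\cD$ of $\omega$.

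For $\kappa=0$, let $\theta=\log P-\log Q$ and $\cD=\fro\theta^2$. Then $V=\theta+E_1'-E_2'$, and the numerator is $\cD+\ip\theta{E_1'-E_2'}+\ip{E_1-E_2}V$. The same bounds hold with the term $\cD$ omitted from $\omega$. In both cases the interval is flagged if
\begin{equation}\label{eq:flag}
\delta_j^2\ge C'\sigma^2\bigg\{\frac{\ell(h)}h+\sqrt{\frac{d\,\ell(h)}{hh'}}\bigg\},
\end{equation}
where $C'$ depends only on $C_1$.

\emph{Conclusion.} Since $\ell(h')\le4\ell(L_j)$, Assumption \ref{ass} with $C_2$ large gives \eqref{eq:flag} for $h=h'$. Each of the disjoint sets $\{t:|t-\tau_j|<L_j/2\}$ thus contains an estimate. As $\hat J\le J$, we get $\hat J=J$, and the only estimate in the $j$th set is $\hat\tau_j$.

Finally, let $h$ be the least power of two that is at least $h_0$ and at least
\[
\frac{C_3}4\Big(\frac{\sigma^2}{\delta_j^2}+\frac{\sigma^4d}{\delta_j^4L_j}\Big)\log\frac n\alpha.
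\]
If $h\le h'$, then \eqref{eq:flag} holds for large $C_3$, and so $|\hat\tau_j-\tau_j|\le2h-2$. If $h>h'$, the same bound follows from $|\hat\tau_j-\tau_j|\le2h'-2$. This gives the stated error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first build laws $P_\theta$ for one observation, indexed by $\theta\in\cS$. For $\kappa=0$, let $\log Y\sim N(\theta,\sigma^2\mathrm{Id})$ and put $\nu=\sigma^{-2}$.

For $\kappa=1$, take $N=\lceil C(\sigma^{-2}+m+\lambda)\rceil$ and $\nu=N/2$, and require $\|\theta\|\le1/2$. Let $\Xi$ have independent blocks $Z^\top Z/N$, where $Z$ is an $N\times m$ standard Gaussian matrix. Let $Y=(I+\theta)^{1/2}\Xi(I+\theta)^{1/2}$. To relate this law to \eqref{eq:model}, let $\varphi(y)=2\log\min\{2,\max(y,1/2)\}$ and $\varepsilon=\varphi(\Xi^{1/2})-\E\varphi(\Xi^{1/2})$. The expectation equals $aI$ for a scalar $a$, by orthogonal invariance.

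In the Frobenius norm, $Z\mapsto(Z^\top Z)^{1/2}$ is $\sqrt2$-Lipschitz (Araki and Yamagami, 1981), and $\varphi$ is $4$-Lipschitz on symmetric matrices. By Gaussian concentration, $\varepsilon$ is subgaussian with parameter $\sqrt{32/N}\le\sigma$. The singular values of $Z$ lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $Y=\mu^{1/2}e^\varepsilon\mu^{1/2}$ with $\mu=e^a(I+\theta)$, outside an event of probability $2ke^{-N/32}$. For $n$ observations this changes the joint law by at most $0.01$ in total variation.

In both cases $\nu\le C(1+B)^2/\sigma^2$, and the means for $0$ and $\theta$ are at distance at least $\fro\theta/2$. For $\kappa=1$, we let $P_\theta$ denote the law of the underlying $N$ Gaussian vectors with covariance $I+\theta$; revealing them can only help an estimator. The Gaussian integral $\int dP_\theta\,dP_{\theta'}/dP_0$ equals $e^{\nu\ip\theta{\theta'}}$ for $\kappa=0$ and $\det(I-\theta\theta')^{-\nu}$ for $\kappa=1$. Expanding the logarithm of the determinant shows that it is at most
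\[
\Gamma(\theta,\theta')=\exp\{\nu\ip\theta{\theta'}+\kappa\nu\fro{\theta\theta'}^2\}.
\]

Put $\ell=\log(n/L)$, and let $c_0$ be small. We construct a prior with $\fro\theta^2=c_0\max(\sqrt{d\ell},\ell)/(\nu L)$ and $\E\Gamma(\theta,\theta')^L\le e^{Cc_0\ell}$ for independent draws. If $\ell>d$, any point mass of this norm works, because $\nu\ge\lambda\ge\ell$ when $\kappa=1$.

If $\ell\le d$, let $\theta=\eta S$ with $\eta^2=c_0\sqrt{\ell/d}/(\nu L)$. The blocks of $S$ are independent. Each has uniform random signs as its coordinates in an orthonormal basis, conditioned on having spectral norm at most $C\sqrt m$. By \eqref{eq:net}, this symmetric event has probability at least $1/2$. Conditioning thus at most doubles $\E\cosh(\cdot)-1$ in each block. Since $2e^y-1\le e^{2y}$, we get $\E e^{u\ip S{S'}}\le e^{u^2d}$, which is $e^{c_0^2\ell}$ at $u=\nu L\eta^2$. For $\kappa=1$, the inequality $\nu\ge m$ gives $\|\theta\|^2\le C\eta^2m\le1/4$ and $\nu L\fro{\theta\theta'}^2\le C\nu L\eta^4md\le Cc_0^2\ell$. The prior therefore has the required properties.

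Under the null, all observations have law $P_0$. Under the alternative, one of the first $n_0=\lfloor n/L\rfloor-1\ge e^\ell/3$ disjoint stretches of length $L$ is chosen uniformly and has law $P_\theta$, with $\theta$ drawn from the prior. The chi-squared divergence is at most
\[
n_0^{-1}(\E\Gamma^L-1)\le3e^{-\ell}(e^{Cc_0\ell}-1)\le3Cc_0\le1/4.
\]
So the two hypotheses within model \eqref{eq:model} are at total variation distance at most $1/4+0.02$. They have $J=0$ and $J\ge1$ respectively, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spacing}]
We write the law of one block with a change as a signed mixture of laws without a change, and then repeat the construction across blocks.

\emph{Step 1: a hyperbolic submanifold.} Let $\mathbb H=\{p\in\mathbb R\times\mathbb R^{m-1}:[p,p]=1,\ p_0>0\}$, where $[p,z]=p_0z_0-\sum_{i\ge1}p_iz_i$. The map $p\mapsto2pp^\top-\mathrm{diag}(1,-1,\ldots,-1)$ turns Lorentz transformations into congruences. For a unit vector $u$, it sends $(\cosh r,u\sinh r)$ to $\exp\{2r\left(\begin{smallmatrix}0&u^\top\\u&0\end{smallmatrix}\right)\}$. It therefore embeds $\mathbb H$ totally geodesically in one block and multiplies distances by $2\sqrt2$. The Riemannian logarithm of $\mathbb H$ is
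\[
\mathrm{Log}_zp=\phi([p,z])(p-[p,z]z),\qquad\phi(y)=\frac{\operatorname{arccosh}y}{\sqrt{y^2-1}}.
\]
The function $\phi$ is analytic at $1$, with $\phi(1+v)=1-v/3+2v^2/15-2v^3/35+\cdots$.

Call a finitely supported signed measure $\nu$ \emph{centered at $z$} if $\int\mathrm{Log}_zp\,d\nu(p)=0$. This holds whenever $\mathfrak m_z(\nu):=\int\phi([p,z])\,p\,d\nu(p)$ vanishes.

\emph{Step 2: centering at one point without affecting the others.} Let $s=c\sigma$, and let $e,e',e_1,\ldots,e_{2L+1}$ be orthonormal in $\mathbb R^{m-1}$. Put $z_i=(\sqrt{1+s^2},se_i)$. For a sign $\varsigma$ and $u\in[0,1]$, let $\pi^\varsigma_{j,u}$ be uniform on the two points
\[
\big(\sqrt{1+2s^2},\ s\{\varsigma e+ue_j\pm\sqrt{1-u^2}\,e'\}\big).
\]
The law $\pi^\varsigma=\pi^\varsigma_{j,0}$ does not depend on $j$, and it is centered at the midpoint of its atoms. The midpoints for $\pi^-$ and $\pi^+$ are at distance $2\operatorname{arcsinh}(s/\sqrt{1+s^2})\ge s$.

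With $\phi_s(u)=\phi(\sqrt{(1+s^2)(1+2s^2)}-s^2u)$, we have
\begin{equation}\label{eq:mom}
\mathfrak m_{z_i}(\pi^\varsigma_{j,u})=\phi_s(u1_{\{i=j\}})\,\big(\sqrt{1+2s^2},\ s\varsigma e+sue_j\big).
\end{equation}
At the nodes $u_r=r/3$, $0\le r\le3$, we seek weights $a_r$ with
\[
\sum_ra_r=\sum_ra_ru_r=\sum_ra_ru_r\phi_s(u_r)=0,\qquad\sum_ra_r\phi_s(u_r)=\phi_s(0).
\]
Expand $\phi_s(u)=\sum_l\gamma_ls^{2l}u^l$, where $(\gamma_1,\gamma_2,\gamma_3)\to(1/3,2/15,2/35)$ as $s\to0$. Modulo affine functions of $u$,
\[
\phi_s(u)=s^4\{\gamma_2u^2+\gamma_3s^2u^3+O(s^4)\},\qquad u\phi_s(u)=s^2\{\gamma_1u^2+\gamma_2s^2u^3+O(s^4)\}.
\]
The determinant of the system is thus a fixed nonzero multiple of $s^8\{\gamma_2^2-\gamma_1\gamma_3+O(s^2)\}$, and $\gamma_2^2-\gamma_1\gamma_3\to-2/1575$. For small $c$, Cramer's rule gives a solution with $\sum_r|a_r|\le Cs^{-8}$. By \eqref{eq:mom}, the measures $\nu_j^\varsigma=\sum_ra_r\pi^\varsigma_{j,u_r}$ satisfy
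\[
\mathfrak m_{z_i}(\nu_j^\varsigma)=1_{\{i=j\}}\mathfrak m_{z_i}(\pi^\varsigma).
\]

\emph{Step 3: inclusion and exclusion.} For $S\subset\{1,\ldots,2L+1\}$, put $\rho_S^\varsigma=\pi^\varsigma-\sum_{j\in S}\nu_j^\varsigma$. Both $\rho_S^-$ and $\rho_S^+$ are centered at $z_i$ for every $i\in S$. The product $(\rho_S^-)^{\otimes L}\otimes(\rho_S^+)^{\otimes L}$ is a polynomial of degree at most $2L$ in the $2L+1$ indicators $1_{\{j\in S\}}$. Its alternating sum over $S$ therefore vanishes, that is,
\[
\Pi^*:=(\pi^-)^{\otimes L}\otimes(\pi^+)^{\otimes L}=\sum_{S\ne\emptyset}(-1)^{|S|+1}(\rho_S^-)^{\otimes L}\otimes(\rho_S^+)^{\otimes L}.
\]
If $\rho$ is centered at $z$, let $\rho'$ be the sum of $|\rho|$ and its image under the geodesic reflection at $z$. Then $\rho=(\rho+\rho')-\rho'$ is a difference of positive measures centered at $z$, whose masses sum to at most five times that of $|\rho|$. Apply this to each factor with $z=z_{\min S}$, expand, and collect terms by sign. Comparing total masses gives $\Pi^*=\Theta_1\Pi_0-(\Theta_1-1)\Pi_1$, or
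\begin{equation}\label{eq:mix}
\Pi_0=(1-\Theta_1^{-1})\Pi_1+\Theta_1^{-1}\Pi^*,\qquad1\le\Theta_1\le2^{2L+1}(CLs^{-8})^{2L}.
\end{equation}
Here $\Pi_0$ and $\Pi_1$ are finite mixtures of product laws whose $2L$ factors are centered at a common point.

\emph{Step 4: many blocks.} Generate the first $2L$ observations by drawing each of the $k$ blocks independently from $\Pi_0$. Set the remaining $n-2L\ge L$ observations equal to one fixed matrix, at distance at least $\delta$ from all possible earlier means.

The two sides of \eqref{eq:mix} give two mixture representations of this single law. In either one, condition on the mixture components. The errors are then independent across times and blocks, centered, and of Frobenius norm at most $Cs\le\sigma$ in each block. They are $\sigma$-subgaussian by Hoeffding's lemma, so model \eqref{eq:model} holds.

In the first representation, $J=1$. In the second, a $\mathrm{Binomial}(k,1/\Theta_1)$ number of blocks change at time $L$, each by at least $s$. For a large constant in the definition of $\Theta$, we have $k\ge32\Theta_1$ and $\delta^2\le s^2k/(2\Theta_1)$. By Chebyshev's inequality, the second representation gives probability at least $7/8$ to instances with $J=2$ and both jumps at least $\delta$. An estimator with worst-case error $r$ must therefore satisfy
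\[
(1-r)+\tfrac78(1-r)\le\Pr(\hat J=1)+\Pr(\hat J=2)\le1.
\]
Hence $r\ge7/15>1/3$.
\end{proof}

\end{document}
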